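# Uniform Convergence of Parameter-Expanded Data Augmentation for Flat-Prior Reduced-Rank Regression and Cointegration

Claude

*Autonomous unpublished manuscript*

The general theory of parameter-expanded data augmentation (PX-DA) guarantees that expansion does no harm, but it does not say how fast the expanded sampler is. We answer this question for Gaussian reduced-rank regression, the likelihood underlying cointegration analysis, with $p$ responses, $p$ regressors, rank $k<p$, and $n\ge 2p$ observations. The prior is the usual flat one, the unknown error covariance is integrated out, and the expansion parameter has a Haar prior. For every dataset of full column rank, the convergence rate is at most $\exp\{-1/(n+p-2k)\}$, and the worst-case relaxation time is at least $(n-p-k)/4$. Furthermore, from any starting value the sampler mixes in $O(T\log T)$ iterations, where $T=p+n\rho_{k+1}^2$ and $\rho_{k+1}$ is the largest sample canonical correlation that the model leaves out. The constant is absolute. Thus convergence can take much longer than $p\log p$ iterations only when the data contradict the assumed rank. Without expansion, the linearly normalized sampler can have a relaxation time exponential in $n$ even when $T=2$. The proofs represent the algorithm as a product of independent random matrices acting on the space of orbits.

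KEY WORDS: Canonical correlation; Gibbs sampler; Grassmann manifold; Haar measure; Mixing time; Products of random matrices; Rate of convergence; Wishart distribution.

## 1. INTRODUCTION

Liu and Wu (1999) and Meng and van Dyk (1999) showed how to accelerate a data augmentation (DA) algorithm by releasing a parameter that the model holds fixed. When this parameter indexes a group acting on the missing data, Liu and Wu proved that the Haar prior is at least as good as any proper prior, and that the resulting PX-DA algorithm in effect imputes only the orbit of the missing data. Hobert and Marchev (2008) and Khare and Hobert (2011) refined these comparisons; Roy, Khare, and Hobert (2024) give a review. A comparison, however, leaves open whether the better of two algorithms is fast enough to use. One would like to know which causes of slow convergence expansion removes, and which remain.

We study this question for the reduced-rank regression model (Anderson 1951),

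$$Y=X\beta(\theta)z^\top+\text{error},\qquad \beta(\theta)=\begin{pmatrix}I_k\\ \theta\end{pmatrix}.$$

Here $X$ and $Y$ are $n\times p$, $z$ is $p\times k$ with $1\le k<p$, and the rows of the error are independent $\mathrm N(0,\Sigma)$. In a vector error-correction model the columns of $\beta$ are the cointegrating relations (Johansen 1991). We assume throughout that $(X,Y)$ has rank $2p$, so that $n\ge2p$, and that the prior is $|\Sigma|^{-(p+1)/2}d\theta\,dz\,d\Sigma$. Integrating out $\Sigma$ gives

$$f(\theta,z\mid Y)\propto L(\beta(\theta)z^\top),\qquad L(\Pi)=\det\{S+(\Pi-\hat\Pi)^\top X^\top X(\Pi-\hat\Pi)\}^{-n/2},\tag{1}$$

where $\hat\Pi$ is the unrestricted least squares estimate and $S$ is its residual cross-product matrix. The DA algorithm alternates between the two conditionals of (1), treating $z$ as missing. The PX-DA algorithm releases the block $I_k$.

Let $\rho_1\ge\dots\ge\rho_p$ be the uncentered sample canonical correlations of $X$ and $Y$. We prove two results about the PX-DA algorithm. First, its convergence rate is at most $\exp\{-1/(n+p-2k)\}$, whatever the data (Theorem 1). Second, its mixing time from the worst starting value is $O(T\log T)$, where

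$$T=p+n\rho_{k+1}^2$$

(Theorem 2). The quantity $n\rho_{k+1}^2$ is at most the maximum eigenvalue statistic $-n\log(1-\rho_{k+1}^2)$ for testing rank $k$ against rank $k+1$. The bound does not involve $\rho_1,\dots,\rho_k$. It therefore holds equally under nearly perfect fit, weak identification, an overstated rank, or a badly chosen normalization.

The algorithm is close to existing ones. Geweke (1996) introduced Gibbs sampling for this model, and Villani (2005) gave a version with $\Sigma$ integrated out. Koop, León-González, and Strachan (2010) proposed alternating unrestricted draws of the two factors given $\Sigma$. Our scheme combines these two modifications, and our contribution is its analysis.

We know of no published mixing time bound for these samplers. Ekvall and Jones (2021) analyzed a collapsed sampler for vector autoregressions without a rank constraint. The DA bounds of Ascolani and Zanella (2025) rest on log-concavity, which fails here because $\theta$ has Cauchy-like tails. Ge, Lee, Lu, and Risteski (2021) and Leake, McSwiggen, and Vishnoi (2021) constructed special samplers for related exponential families on spheres and on complex matrix orbits.

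Our tools come from the theory of random matrix products. Bounding an averaged unitary representation is an idea of Furstenberg (1963); see Goldsheid (2022) for nonstationary products. The reduction to circles of subspaces was used by Lessa (2021) and by Bednarski, DeWitt, and Quas (2025). The last authors obtained effective gaps between the singular values of noisy products, with constants depending on the noise law and on the norms of the factors. We need bounds that are free of those norms and explicit in the dimension.

Section 2 gives an example in which the DA algorithm fails. Section 3 derives the random matrix representation. Sections 4 and 5 prove the two theorems, and Section 6 discusses their scope. The letters $c$ and $C$ denote positive absolute constants.

## 2. A SIMPLE EXAMPLE

The convergence rate $r$ of a reversible chain is the norm of its transition operator on square-integrable functions with mean 0, and $1/(1-r)$ is its relaxation time. We write $r_0$ for the DA algorithm and $r_{\rm px}$ for the PX-DA algorithm. By Liu, Wong, and Kong (1994),

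$$1-r_0=\inf_h\frac{E\operatorname{var}\{h(\theta)\mid z\}}{\operatorname{var}h(\theta)}.$$

Take $p=2$, $k=1$, $X^\top X=S=I$, and $\hat\Pi=\operatorname{diag}(0,d)$. Then $\rho_1^2=d^2/(1+d^2)$ and $\rho_2=0$. The rank is right, but the relation has been normalized on a variable that does not enter it.

Put $v=\beta/|\beta|$ and $a=|\beta|z$. By (1), the angle of $v$ has density proportional to $(1+d^2v_1^2)^{-(n-1)/2}$, whose integral is at least $c/(1+d\sqrt n)$. Given $v$,

$$a_2=dv_2+(1+d^2v_1^2)^{1/2}\,\xi/\chi_{n-2},$$

with $\xi$ standard normal and independent of $\chi_{n-2}$. Because $\theta z_2=v_2a_2$ and $P(\xi/\chi_{n-2}>x)\le(1+x^2)^{-(n-2)/2}$ for $x\ge0$,

$$P(\theta z_2<0\mid v)\le\left(\frac{1+d^2v_1^2}{1+d^2}\right)^{(n-2)/2}.$$

The posterior of $\theta$ is symmetric, so $h=\operatorname{sgn}\theta$ has variance 1. Predicting $h$ by $\operatorname{sgn}z_2$ gives

$$1-r_0\le4P(\theta z_2<0)\le C\sqrt n\,(1-\rho_1^2)^{(n-3)/2}.$$

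For fixed $\rho_1>0$, the relaxation time of the DA algorithm thus grows exponentially with $n$. Here $T=2$, and Theorem 2 shows that the PX-DA algorithm mixes in a number of iterations that is bounded uniformly in $n$ and $d$.

## 3. THE ALGORITHM AS A PRODUCT OF RANDOM MATRICES

### 3.1 Definition

Let the nonsingular $k\times k$ matrices act by $t_\alpha(z)=z\alpha^\top$. The Jacobian is $|\det\alpha|^p$, and the Haar measure is $|\det\alpha|^{-k}d\alpha$. Scheme 2 of Liu and Wu (1999) therefore draws $(\theta,\alpha)$ from the density proportional to $L(\beta(\theta)\alpha z^\top)|\det\alpha|^{p-k}$. For $\tilde\beta=\beta(\theta)\alpha$ we have $d\tilde\beta=|\det\alpha|^{p-k}d\alpha\,d\theta$, so the algorithm takes the following form.

**PX-DA Scheme:**

1. Draw $z$ from the density proportional to $L(\beta(\theta)z^\top)$.
2. Draw an unrestricted $p\times k$ matrix $\tilde\beta$ from the density proportional to $L(\tilde\beta z^\top)$. Set $\theta=\tilde\beta_2\tilde\beta_1^{-1}$, where $\tilde\beta_1$ consists of the first $k$ rows and $\tilde\beta_2$ of the rest.

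Both draws are from matrix $t$ distributions. We write $\Delta(t)$ for the supremum, over starting values, of the total variation distance between the law of the $t$th iterate of $\theta$ and its posterior.

### 3.2 The Chain on Orbits

The orbit of $z$ is its column space. We use the same letter $V$ for a subspace and for a matrix whose columns are an orthonormal basis of it, and $V_\perp$ for the orthogonal complement. The symbols $\|\cdot\|$ and $|\cdot|$ denote the operator and Euclidean norms.

We use standard facts on partitioned Wishart matrices (Muirhead 1982, chap. 3) and two facts on the uniform distribution $dV$ of a $k$-dimensional subspace (Chikuse 2003). If a $p\times k$ matrix is written as $A=VR$, then $dA\propto|\det R|^{p-k}dR\,dV$. If $M$ is nonsingular and $V$ is the span of $M\beta(\theta)$, then $dV\propto\det(\beta^\top M^\top M\beta)^{-p/2}d\theta$.

Take a singular value decomposition $(X^\top X)^{1/2}\hat\Pi S^{-1/2}=O_1DO_2^\top$. The diagonal entries of $D$ satisfy $d_i^2=\rho_i^2/(1-\rho_i^2)$. Define

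$$g=D\Psi+G\Psi^{1/2},\qquad \Psi\sim\mathrm W_p(n-p,I),\tag{2}$$

where $G$ is an independent $p\times p$ matrix of independent standard normal entries. Almost surely $g$ is nonsingular. Let $K$ be the transition kernel $V\mapsto gV$, and let $g_1,g_2,\dots$ be independent copies of $g$.

**Proposition 1.** Identify $\theta$ with the span $V$ of $O_1^\top(X^\top X)^{1/2}\beta(\theta)$. The posterior distribution of $V$ is

$$\mu_k(dV)\propto\det\{V_\perp^\top(I+D^2)V_\perp\}^{-(n-k)/2}\,dV.\tag{3}$$

The kernel $K$ is reversible with respect to $\mu_k$ and has a continuous density. One PX-DA iteration has kernel $K^2$.

*Proof.* Multiply $\beta$ by $O_1^\top(X^\top X)^{1/2}$ and $z$ by $O_2^\top S^{-1/2}$. In these coordinates $L$ is proportional to

$$L_0(\Pi)=\det\{I+(\Pi-D)^\top(\Pi-D)\}^{-n/2},$$

and $L_0(\Pi)=L_0(\Pi^\top)$. Write $\beta=VR$ and $A=zR^\top$. Then

$$L_0(VA^\top)=\det\{\Omega+(A-DV)(A-DV)^\top\}^{-n/2},\qquad \Omega=I+DV_\perp V_\perp^\top D.\tag{4}$$

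The integral of (4) over $A$ is a constant times $(\det\Omega)^{-(n-k)/2}$. Since $d\theta\,dz=|\det R|^{-p}d\theta\,dA\propto dV\,dA$, we obtain (3).

Now let $\Phi=V^\top\Psi V\sim\mathrm W_k(n-p,I)$. Given $\Phi$, the rows of $V_\perp^\top\Psi V$ and of $G\Psi^{1/2}V$ are independent $\mathrm N(0,\Phi)$. Hence $gV\Phi^{-1}$ is conditionally matrix normal, with mean $DV$ and covariance factors $\Omega$ and $\Phi^{-1}$. Integrating over $\Phi$ gives a density proportional to (4). So the span of $z$ in step 1 has law $K(V,\cdot)$. By the symmetry of $L_0$, step 2 applies $K$ again.

Finally, the density of $\mu_k(dV)K(V,dU)$ is proportional to $\int L_0(VR^\top U^\top)|\det R|^{p-k}dR$. This is symmetric in $(V,U)$. It is continuous by dominated convergence, because $L_0(\Pi)$ is at most a multiple of $\det(I+\Pi^\top\Pi)^{-n/2}$. ∎

The law of $g$ does not involve $k$. The same random matrices therefore preserve $\mu_j$ for every dimension $j$, a fact that we need in Section 5.

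### 3.3 Pencils

Let $W\subset W^+$ have dimensions $k-1$ and $k+1$. The *pencil* $(W,W^+)$ is the set of $k$-dimensional subspaces between them. We identify it with the set of lines $x$ in the plane $W^+\ominus W$. This is a circle of length $\pi$, and $dx$ denotes its uniform probability measure. Any two $k$-dimensional subspaces can be joined by at most $k$ moves within pencils, by exchanging one basis vector at a time.

A nonsingular matrix maps pencils to pencils, and induces a linear map $B$ between the corresponding planes. The derivative of the map on lines is $J_B(x)=|\det B|/|Bx|^2$, where $|x|=1$. The formula

$$\{\mathcal U(B)\varphi\}(Bx)=J_B(x)^{-1/2}\varphi(x)$$

defines a unitary operator between the $L^2$ spaces of the two circles. It satisfies

$$\mathcal U(B_2B_1)=\mathcal U(B_2)\mathcal U(B_1),\qquad \langle\mathcal U(B)1,1\rangle=\int J_B(x)^{1/2}dx.\tag{5}$$

Because $\sin\angle(Bx,Bx')\le\min[1,\{J_B(x)J_B(x')\}^{1/2}]\le\{J_B(x)^{1/2}+J_B(x')^{1/2}\}/2$, we also have

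$$\iint\angle(Bx,Bx')\,dx\,dx'\le\frac\pi2\langle\mathcal U(B)1,1\rangle.\tag{6}$$

A fixed matrix, however badly conditioned, contributes an operator of norm 1 to (5). This is the reason that the data drop out of the next theorem.

## 4. A RATE OF CONVERGENCE FREE OF THE DATA

### 4.1 The Upper Bound

**Theorem 1.** Under the model and prior of Section 1, let $(X,Y)$ be any dataset of rank $2p$, and put $n_*=n+p-2k$. Then

$$r_{\rm px}\le e^{-1/n_*}\qquad\text{and}\qquad\Delta(t)\le5k\sqrt n\,e^{-t/(2n_*)}.$$

We need two lemmas on Wishart matrices.

**Lemma 1.** Let $B$ be a $2\times2$ Wishart matrix with $m\ge2$ degrees of freedom and any nonsingular scale matrix. Then $\|E\,\mathcal U(B)\|\le e^{-1/(2m)}$.

*Proof.* A change of scale matrix multiplies $E\,\mathcal U(B)$ on both sides by unitary operators, so we may take the scale to be $I$. The operator then preserves positivity and commutes with rotations. It is therefore convolution with a positive measure, and its norm is at most the total mass $EJ_B(e_1)^{1/2}$. In terms of the Cholesky factor $(l_{ij})$ of $B$, we have $J_B(e_1)^{1/2}=l_{22}/(l_{11}^2+l_{21}^2)^{1/2}$. By the Bartlett decomposition, the mass equals

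$$E\chi_{m-1}\;E\chi_{m+1}^{-1}=\frac{\Gamma(m/2)^2}{\Gamma\{(m-1)/2\}\,\Gamma\{(m+1)/2\}}.$$

The trigamma function $\psi'$ is convex and $\psi'(x)\ge1/x$. So the logarithm of this ratio is at most $-\psi'(m/2)/4\le-1/(2m)$. ∎

**Lemma 2.** Let $\Psi^\circ\sim\mathrm W_p(n,I)$ and $0\le h\le1$. Then $V\mapsto Eh(\Psi^\circ V)$ is $\sqrt n$-Lipschitz along every pencil.

*Proof.* The subspace $U=\Psi^\circ V$ is spanned by $V+V_\perp Z$, where $Z=V_\perp^\top\Psi^\circ V(V^\top\Psi^\circ V)^{-1}$. The matrix $Z$ has density proportional to $\det(I+Z^\top Z)^{-(n+p-k)/2}$, and each entry has second moment $1/(n-k-1)$. So $U$ has density proportional to $|\det V^\top U|^{n-k}$ with respect to $dU$, with a normalizing constant free of $V$. When $V$ moves along a pencil at unit speed, the score is $n-k$ times one entry of $Z$ in suitable bases. The derivative of $Eh(\Psi^\circ V)$ is therefore at most $(n-k)/\{2(n-k-1)^{1/2}\}\le\sqrt n$ in absolute value. ∎

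*Proof of Theorem 1.* Put $\Xi=G\Psi^{-1/2}$ and $Q=(I+\Xi^\top\Xi)^{-1/2}$. By conjugacy, $\Psi\mid\Xi\sim\mathrm W_p(n,Q^2)$. Hence

$$g=(D+\Xi)\,Q\,\Psi^\circ Q,$$

where $\Psi^\circ\sim\mathrm W_p(n,I)$ is independent of $\Xi$. We condition on $\Xi_1,\dots,\Xi_t$. Then

$$g_t\cdots g_1=M_t\Psi_t^\circ M_{t-1}\cdots M_1\Psi_1^\circ M_0$$

with fixed nonsingular matrices $M_s$. For $0\le h\le1$ and a fixed nonsingular $M$, define

$$\phi_M(V)=Eh(M_t\Psi_t^\circ M_{t-1}\cdots M_1\Psi_1^\circ MV).$$

We claim that on every pencil

$$\iint|\phi_M(x)-\phi_M(x')|\,dx\,dx'\le\frac\pi2\sqrt n\,\gamma^{t-1},\qquad\gamma=e^{-1/(2n_*)}.\tag{7}$$

Follow the pencil through the product. At step $s$, express $\Psi_s^\circ$ in an orthonormal basis adapted to the current pencil, with blocks of sizes $k-1$, $2$, and $p-k-1$. Factor it as

$$\Psi_s^\circ=N_s\operatorname{diag}(B_{s1},B_{s2},B_{s3})N_s^\top,$$

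where $N_s$ is block lower triangular with identity diagonal blocks. The last two factors preserve the pencil and together induce $B_{s2}$ on it. The next pencil thus depends on $\Psi_s^\circ$ only through $N_s$.

The Jacobian of the factorization involves $B_{s2}$ through $(\det B_{s2})^{p-k-1}$. Given $N_s$, the density of $B_{s2}$ is therefore proportional to

$$(\det B_{s2})^{(n-p-1)/2+p-k-1}\exp[-\operatorname{tr}\{B_{s2}(N_s^\top N_s)_{22}\}/2],$$

which is Wishart with $n_*$ degrees of freedom. Consequently, given all the $N_s$, the map $B$ induced by $M_{t-1}\Psi_{t-1}^\circ\cdots\Psi_1^\circ M$ is a product of fixed matrices and $t-1$ independent Wishart matrices. Lemma 1 and (5) give $E\langle\mathcal U(B)1,1\rangle\le\gamma^{t-1}$. Applying Lemma 2 to $\Psi_t^\circ$ and using (6), we obtain (7).

Take $M=M_0$ and average over the $\Xi_s$. Then (7) holds with $K^th$ in place of $\phi_M$. By Proposition 1, $K$ is compact and self-adjoint, and eigenfunctions with nonzero eigenvalues are continuous. A nonconstant eigenfunction is nonconstant on some pencil. Rescaling it to lie in $[0,1]$ and letting $t\to\infty$ shows that its eigenvalue is at most $\gamma$ in modulus. Hence $r_{\rm px}\le\gamma^2$.

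Next take $M=I$. By Lemma 2, $\phi_I$ is $\sqrt n$-Lipschitz along pencils. If its oscillation on a pencil is $\delta$, then it differs from its mean $\bar\phi$ on that pencil by at least $\delta/2$ somewhere, so $\int|\phi_I-\bar\phi|\,dx\ge\delta^2/(4\pi\sqrt n)$. By (7), $\delta\le\pi\sqrt{2n}\,\gamma^{(t-1)/2}$. The oscillation of $\phi_I$ over all subspaces, which equals that of $\phi_{M_0}$, is at most $k$ times this bound. Averaging over the $\Xi_s$ gives the same bound for $K^th$. Replacing $t$ by $2t$ and using $n_*\ge4$ completes the proof. ∎

### 4.2 Lower Bounds

Theorem 1 bounds the relaxation time by $n+p-2k+1$. For $n$ large relative to $p$, this is within a factor of about 4 of the best possible bound.

**Proposition 2.** (a) For all $1\le k<p$ and $n\ge2p$, the supremum of $1/(1-r_{\rm px})$ over datasets is at least $(n-p-k)/4$. (b) If $p=2$, $k=1$, $n\ge5$, and $\rho_1=\rho_2$, then $1/(1-r_{\rm px})\ge(n-4)\rho_2^2/32$.

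*Proof.* (a) Every $D$ arises from some dataset. Let $d_i=d^2$ for $i<k$, let $d_k=d_{k+1}=d$, let the other $d_i$ vanish, and send $d\to\infty$. Write $E_j$ for the span of the first $j$ coordinate vectors.

If $V_d\to V$, then by (2), $gV_d$ converges almost surely to the sum of $E_{k-1}$ and the projection of the line $\Psi V\cap E_{k-1}^\perp$ onto $E_{k+1}$. By stationarity, every weak limit of $\mu_k$ is supported on the pencil $(E_{k-1},E_{k+1})$. By symmetry, it is uniform there.

On this pencil the limiting transition is $x\mapsto Bx$, where $B$ is a Schur complement of $\Psi$ with law $\mathrm W_2(m,I)$ and $m=n-p-k+1$. The angular increment $\eta$ is symmetric, and $\cos^2\eta\sim\mathrm{beta}(m/2,1/2)$. The lag-1 correlation of $(VV^\top)_{k,k+1}$ under $K$ thus tends to $E\cos2\eta=(m-1)/(m+1)$. Hence $\liminf 1/(1-r_{\rm px})\ge(m+1)^2/(4m)\ge m/4$.

(b) Here $D=dI$, and we may assume $d>0$. The kernel $K$ is a symmetric random walk on the circle. By (4), its increment $\eta$ is the angle of the vector $(d\chi_{n-2}+\xi_1,\ (1+d^2)^{1/2}\xi_2)$, where $\xi_1$ and $\xi_2$ are standard normal and the three variables are independent. Separating the event $|\xi_1|>d\chi_{n-2}/2$ gives

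$$E\sin^2\eta\le\frac{4+4(1+d^2)}{d^2(n-4)}\le\frac8{(n-4)\rho_2^2}.$$

Since $E\cos2\eta$ is an eigenvalue of $K$, we have $1-r_{\rm px}\le4E\sin^2\eta$. ∎

## 5. CONVERGENCE AND LACK OF FIT

The slow examples in Proposition 2 have a large omitted canonical correlation. We now show that, apart from the dimension, this is the only source of slow convergence.

**Theorem 2.** Under the model and prior of Section 1, let $(X,Y)$ be any dataset of rank $2p$, and put $T=p+n\rho_{k+1}^2$. There is an absolute constant $C$ such that

$$\Delta(t)\le2^{-\lfloor t/t_0\rfloor},\qquad t_0=\lceil CT\log T\rceil.$$

If in addition $n\rho_k^2\ge CT$, the same bound holds with $t_0=\lceil C\log T\rceil$.

Theorem 1 used the multiplicative noise $\Psi$ in (2). Theorem 2 uses the additive noise $G$, which is effective only in directions where $D$ is small. We first show that $D$ is small on the orthogonal complement of a posterior draw.

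### 5.1 The Signal Missed by a Posterior Draw

**Lemma 3.** Let $0\le j<p$, $W\sim\mu_j$, and $0<\varepsilon\le1/2$. Then

$$P(\|DW_\perp\|^2>2d_{j+1}^2+2\varepsilon)\le\exp(Cp-n\varepsilon/16).$$

*Proof.* The case $j=0$ is trivial. Otherwise put $U=W_\perp$, $r=p-j$, $m=n-j\ge n/2$, $\Lambda=I+D^2=\operatorname{diag}(\lambda_i)$, and $\lambda=\lambda_{j+1}$. The normalizing constant

$$\mathcal Z(\Lambda)=\int\det(U^\top\Lambda U)^{-m/2}dU$$

depends only on the eigenvalues of $\Lambda$. We first prove that for $i\le j$,

$$-(\lambda_i-\lambda)\frac{\partial\log\mathcal Z}{\partial\lambda_i}=\frac m2(\lambda_i-\lambda)E\{e_i^\top U(U^\top\Lambda U)^{-1}U^\top e_i\}\le Cp.\tag{8}$$

Condition on $U_0=U\cap e_i^\perp$, and let $u$ be a unit vector spanning $U\ominus U_0$. For uniform $U$ we have $u_i^2\sim\mathrm{beta}(r/2,j/2)$. By invariance, $u$ then has conditional density proportional to $|u_i|^{r-1}$ on the unit sphere of $U_0^\perp$.

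Define a quadratic form on $U_0^\perp$ by $q(u)=\min_{y\in U_0}(u+y)^\top\Lambda(u+y)$. Then $\det(U^\top\Lambda U)=\det(U_0^\top\Lambda U_0)\,q(u)$, and the quantity in braces in (8) is $u_i^2/q(u)$. The vector $e_i$ is an eigenvector of $q$ with eigenvalue $\lambda_i$. The space $U_0^\perp$ has dimension $j+1$, so it meets the span of $e_{j+1},\dots,e_p$ nontrivially. Hence $q$ has an eigenvector $e\perp e_i$ with eigenvalue at most $\lambda$.

Condition also on the component of $u$ orthogonal to $e$ and $e_i$, and put $y=u_i^2/\{u_i^2+(e^\top u)^2\}$. Then $q(u)=q_0(1+\kappa y)$ for constants $q_0>0$ and $\kappa\ge0$, and

$$(\lambda_i-\lambda)\frac{u_i^2}{q(u)}\le\zeta:=\frac{\kappa y}{1+\kappa y}.$$

The law of $y$ is $\mathrm{beta}(r/2,1/2)$ reweighted by $w(y)=(1+\kappa y)^{-m/2}$. If $F_0$ is this beta distribution function, then $F_0(y)/y^{r/2}$ increases on $(0,1]$ from at least $2/(\pi r)$ to 1. Thus $F_0(2y)\le C^rF_0(y)$ for all $y>0$. Because $w$ is decreasing, $\int w(y/2)\,dF_0\le C^r\int w\,dF_0$. Now

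$$w(y/2)/w(y)=(1-\zeta/2)^{-m/2}\ge e^{m\zeta/4},$$

so Jensen's inequality gives $mE\zeta\le Cr$. This proves (8).

Let $F=(\Lambda-\lambda I)_+^{1/2}$ and $R=FU(U^\top\Lambda U)^{-1}U^\top F$. If $F=0$, the lemma is immediate. Otherwise, for a unit vector $x$ in the range of $F$, put $\Lambda_x=\Lambda-Fxx^\top F/2$. On that range, $\Lambda_x-\lambda I$ is positive definite, its ordered eigenvalues are at most those of $F^2$, and its determinant is half that of $F^2$. Integrating (8) in the variables $\log(\lambda_i-\lambda)$ gives

$$Ee^{mx^\top Rx/4}\le E(1-x^\top Rx/2)^{-m/2}=\mathcal Z(\Lambda_x)/\mathcal Z(\Lambda)\le e^{Cp}.$$

A $1/4$-net of the unit sphere has at most $9^p$ points, and $\|R\|$ is at most twice the maximum of $x^\top Rx$ over it. So $P(\|R\|>\varepsilon)\le e^{Cp-m\varepsilon/8}$.

If $\|R\|\le\varepsilon$, then $U^\top F^2U\preceq\varepsilon U^\top\Lambda U$. Since $\Lambda\preceq\lambda I+F^2$, it follows that $(1-\varepsilon)U^\top\Lambda U\preceq\lambda I$. That is, $\|DU\|^2\le(d_{j+1}^2+\varepsilon)/(1-\varepsilon)$. ∎

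### 5.2 Random Shears

Write $g=H\Psi^{1/2}$ with $H=D\Psi^{1/2}+G$, and hold $\Psi$ fixed in this subsection. For orthogonal unit vectors $a$ and $b$, put $\tau=\langle Hb,Ha\rangle/|Ha|^2$ and $H^\circ=H(I-\tau ab^\top)$. Note that $H^\circ a=Ha$. Given the restriction of $H$ to $b^\perp$, the vector $Hb$ is normal with identity covariance. Its components along and orthogonal to $Ha$ are independent. Therefore

$$H=H^\circ(I+\tau ab^\top),\qquad\tau\mid H^\circ\text{ is normal with variance }|Ha|^{-2}.\tag{9}$$

**Lemma 4.** Fix a pencil whose plane has orthonormal basis $a,b$. Let $B$ be the map induced by $H$, let $\mathcal G$ be the $\sigma$-field generated by the image pencil, and put $\omega=1+E(|Ha|^2+|Hb|^2\mid\mathcal G)$. Then

$$\|E\{\mathcal U(B)\mid\mathcal G\}\|\le\exp\{-1/(256\,\omega)\}.$$

*Proof.* The shear in (9) preserves the pencil, so the image pencil is a function of $H^\circ$. Write $\mathcal S_s=\mathcal U(I+sab^\top)$. For $\|\varphi\|=1$, let $\nu$ be the spectral measure of $\varphi$ under this unitary group, so that $\langle\mathcal S_s\varphi,\varphi\rangle=\int e^{is\xi}\nu(d\xi)$. By (9),

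$$\|E\{\mathcal U(B)\mid H^\circ\}\varphi\|^2=\int e^{-\xi^2/|Ha|^2}\nu(d\xi)\le\int\frac{|Ha|^2}{|Ha|^2+\xi^2}\,\nu(d\xi).$$

We apply Jensen's inequality twice, and then use $\omega\ge1$ and $|e^{2i\xi}-1|^2\le8\xi^2/(1+\xi^2)$. This gives

$$\|E\{\mathcal U(B)\mid\mathcal G\}\varphi\|^2\le\int\frac\omega{\omega+\xi^2}\,\nu(d\xi)\le1-\frac{\|\mathcal S_2\varphi-\varphi\|^2}{8\omega}.$$

The same holds with $a$ and $b$ interchanged. Let $\delta$ be the larger of the two values of $\|\mathcal S_2\varphi-\varphi\|$. It remains to show that $\delta\ge1/4$, for which we use the classical ping-pong argument.

Each of the four shears $I\pm2ab^\top$ and $I\pm2ba^\top$ moves the probability measure $|\varphi|^2dx$ by at most $\delta$ in total variation. Let $m_a$ be the mass of the lines closer to $a$ than to $b$, and let $m_b=1-m_a$. The first two shears map the lines closer to $b$ onto two disjoint sets of lines closer to $a$. Hence $m_a\ge2(m_b-\delta)$, and likewise $m_b\ge2(m_a-\delta)$. Adding these gives $\delta\ge1/4$. ∎

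### 5.3 Contraction Along a Reference Chain

Let $C_1$ be a sufficiently large absolute constant; the constants $c$ and $C$ in this subsection do not depend on it. We consider a number $\Theta\le n/C_1$ that satisfies one of two conditions.

*Condition (a).* $\Theta\ge C_1(p+nd_{k+1}^2)$ and $n\rho_k^2\ge C_1\Theta$. In this case set $j=k$.

*Condition (b).* $\Theta\ge C_1(p+nd_k^2)$. In this case set $j=k-1$.

Draw $W_0\sim\mu_j$. Under (a), let $V_0=W_0$. Under (b), draw a uniform orthonormal pair $(v,x)$ in $W_0^\perp$, and let $V_0=W_0\oplus\operatorname{span}(v)$ and $W_0^+=V_0\oplus\operatorname{span}(x)$. Let $W_s$, $V_s$, and $W_s^+$ be the images under $g_s\cdots g_1$. Then $W_s\sim\mu_j$ for every $s$.

Call step $s$ *regular* if

$$n\|D(W_{s-1})_\perp\|^2\le\Theta,\qquad\frac n8I\preceq\Psi_s\preceq4nI,\qquad\|G_s\|^2\le\Theta.\tag{10}$$

The singular values of an $m\times p$ standard Gaussian matrix, $m\ge p$, lie in $\sqrt m\pm(\sqrt p+y)$, except with probability at most $e^{-y^2/2}$ on each side (Davidson and Szarek 2001, thm. II.13). Together with Lemma 3 for $\varepsilon=\Theta/(4n)$, this shows that a step fails to be regular with probability at most $4e^{-c\Theta}$.

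The orthogonal complement of $\Psi_s^{1/2}W_{s-1}$ is $\Psi_s^{-1/2}W_{s-1}^\perp$. For every unit vector $y$ in it, the first two parts of (10) give $|D\Psi_s^{1/2}y|\le2\sqrt\Theta$. At a regular step we therefore have

$$\|H_s(\Psi_s^{1/2}W_{s-1})_\perp\|\le3\sqrt\Theta,\qquad\|\Psi_s^{1/2}\|\,\|\Psi_s^{-1/2}\|\le6.\tag{11}$$

In orthonormal bases adapted to $V_0$ and $V_t$, write

$$\Gamma=g_t\cdots g_1=\begin{pmatrix}\Gamma_{11}&\Gamma_{12}\\0&\Gamma_{22}\end{pmatrix}.$$

**Lemma 5.** Let $t=\lceil C\log\Theta\rceil$ under Condition (a), and $t=\lceil C\Theta\log\Theta\rceil$ under Condition (b). Then with probability at least $0.9$,

$$\|\Gamma_{22}\|\,\|\Gamma_{11}^{-1}\|\le\Theta^{-5}.$$

*Proof.* In both cases, all $t$ steps are regular except with probability $C/\Theta$.

Suppose that (a) holds. By (11), a regular $g_s$ induces a map of norm at most $6\sqrt{n\Theta}$ on the quotient by $V_{s-1}$. The $k$th singular value of $H_s$ is at least $\rho_k\sqrt{n/8}-\sqrt\Theta$. By (11) and Weyl's inequality, the least singular value of $g_s$ on $V_{s-1}$ is at least $(\rho_k\sqrt{n/8}-4\sqrt\Theta)\sqrt{n/8}$. For large $C_1$ the ratio of the two bounds is at most $1/2$. Multiplying over $s$ proves the claim.

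Suppose that (b) holds. Put $\ell_1=\operatorname{dist}(\Gamma v,W_t)$ and $\ell_2=\operatorname{dist}(\Gamma x,V_t)$. We bound $\ell_2/\ell_1$, and then compare $\ell_2$ with $\|\Gamma_{22}\|$ and $1/\ell_1$ with $\|\Gamma_{11}^{-1}\|$.

*Step 1.* If $B$ is the map that $\Gamma$ induces on the pencil $(W_0,W_0^+)$, then $\ell_2/\ell_1=J_B(v)$. Let $\mathcal F$ be generated by all the $\Psi_s$ and all the pencils $(W_s,W_s^+)$. Given $\mathcal F$, the vector $v$ is uniform in its plane and $v,G_1,\dots,G_t$ are independent. Each $G_s$ is conditioned only on $\Psi_s$ and on the pencils at times $s-1$ and $s$. Apply Lemma 4 to $H_s$ and the pencil $\Psi_s^{1/2}(W_{s-1},W_{s-1}^+)$. With (5) and the Cauchy–Schwarz inequality, this yields

$$E\{(\ell_2/\ell_1)^{1/2}\mid\mathcal F\}\le\exp\Big(-\sum_s\frac1{256\,\omega_s}\Big)\le\exp\Big(-\frac{t^2}{256\sum_s\omega_s}\Big).$$

The first two parts of (10) define an $\mathcal F$-measurable event that is independent of $G_s$. The expectation of $\omega_s$ on this event is at most $1+2(4\Theta+p)\le11\Theta$. So $\sum_s\omega_s\le1100\,\Theta t$, except with probability $0.01+C/\Theta$. On that event the last display is at most $\Theta^{-7}$, by the choice of $t$. Markov's inequality now gives $\ell_2/\ell_1\le\Theta^{-12}$, except with probability $0.01+C/\Theta$.

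*Step 2.* We have $\ell_2=|\Gamma_{22}x|$. Given $V_0$ and $\Gamma$, the vector $x$ is uniform on the unit sphere of $V_0^\perp$. Considering its component along the leading singular vector of $\Gamma_{22}$, we obtain $\|\Gamma_{22}\|\le\Theta^{3/2}\ell_2$, except with probability $C/\Theta$.

*Step 3.* Let $b_1,\dots,b_{k-1},a$ be an orthonormal basis of $\Psi_1^{1/2}V_0$ whose first $k-1$ members span $\Psi_1^{1/2}W_0$. Let $M$ be the restriction of $g_t\cdots g_2H_1$ to $\Psi_1^{1/2}V_0$, viewed as a map onto $V_t$.

Apply (9) to $H_1$ and the pair $(a,b_i)$. The shear preserves $\Psi_1^{1/2}V_0$, so

$$M^{-1}=(I-\tau ab_i^\top)(M^\circ)^{-1},$$

where $M^\circ$ does not involve $\tau$. Thus the row $b_i^\top M^{-1}$ is free of $\tau$, and the row $a^\top M^{-1}$ is affine in $\tau$ with slope $-b_i^\top M^{-1}$. Given everything but $\tau$, the event $|a^\top M^{-1}|<\Theta^{-3}|b_i^\top M^{-1}|$ therefore has probability at most $\Theta^{-3}|H_1a|$.

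By (11), $|H_1a|\le3\sqrt\Theta$ except with probability $C/\Theta$. A union bound over $i$ gives $\|M^{-1}\|\le\sqrt k\,\Theta^3|a^\top M^{-1}|$, except with probability $C/\Theta$. The functional $a^\top M^{-1}$ vanishes on $W_t$ and takes the value $a^\top\Psi_1^{1/2}v$ at $\Gamma v$. Its norm is thus at most $\|\Psi_1^{1/2}\|/\ell_1$. Since $\Gamma_{11}^{-1}=\Psi_1^{-1/2}M^{-1}$, we get $\|\Gamma_{11}^{-1}\|\le6\Theta^{7/2}/\ell_1$.

Together, the three steps give $\|\Gamma_{22}\|\,\|\Gamma_{11}^{-1}\|\le6\Theta^{-7}$, except with probability $0.01+C/\Theta$. Because $\Theta\ge C_1$, the lemma follows. ∎

**Lemma 6.** With $t$ as in Lemma 5, any two of the distributions $K^{t+2}(V^*,\cdot)$ are within total variation distance $1/2$.

*Proof.* It suffices to show that each is within $1/4$ of the law of $V_{t+1}$. Let $U_0=g_0V^*$, where $g_0$ is a further independent copy of $g$, and let $U_t=\Gamma U_0$.

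The subspace $U_0$ is spanned by $A=H_0\tilde V$, where $\tilde V$ is an orthonormal basis of $\Psi_0^{1/2}V^*$. Split $A$ into blocks $A_1$ and $A_2$ along $V_0$ and $V_0^\perp$, and put $R=A_1+\Gamma_{11}^{-1}\Gamma_{12}A_2$. Then $U_t$ is spanned by $V_t+(V_t)_\perp Z$, where

$$Z=\Gamma_{22}A_2R^{-1}\Gamma_{11}^{-1}.$$

Because $W_0\subset V_0$, the bounds in (10), applied to $W_0$, $\Psi_0$, and $G_0$, give $\|A_2\|\le3\sqrt\Theta$ except with probability $C/\Theta$.

Given $V_0$, $\Gamma$, and $\Psi_0$, the columns of $R$ are independent normal vectors with covariance at least $I$. Each lies within $\Theta^{-2}$ of the span of the others with probability at most $\Theta^{-2}$. These distances are the reciprocals of the row norms of $R^{-1}$, so $\|R^{-1}\|\le\Theta^{5/2}$ except with probability $1/\Theta$. By Lemma 5, $\|Z\|\le3\Theta^{-2}$ except with probability $0.1+C/\Theta$.

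For the last step, use the same $\Psi=\Psi_{t+1}$ in both chains, and let $\bar V$ be an orthonormal basis of $\Psi^{1/2}V_t$. At a regular step, $\Psi^{1/2}$ multiplies the sine of the largest principal angle by at most 6. Hence $\Psi^{1/2}U_t$ is spanned by $\bar V+\bar V_\perp\bar Z$ with $\|\bar Z\|\le C\Theta^{-2}$.

The two next states are spanned by $H\bar V$ and by $H\bar V+(H\bar V_\perp)\bar Z$. Given the past, $\Psi$, and $H\bar V_\perp$, the matrix $H\bar V$ is normal with identity covariance. The two conditional laws are therefore within total variation distance $\min(1,|H\bar V_\perp\bar Z|)$. By (11), this is at most $3\sqrt{k\Theta}\,\|\bar Z\|\le C/\Theta$ outside the exceptional events. The total distance is at most $0.1+C/\Theta\le1/4$. ∎

### 5.4 Proof of Theorem 2 and Some Consequences

*Proof of Theorem 2.* The largest total variation distance between two rows of a transition kernel is submultiplicative. It is thus enough to make it at most $1/2$ within $t_0$ steps of $K$. There are three cases.

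If $n\rho_k^2\ge2C_1^2T$, then $T\le n/(2C_1^2)$, so $\rho_{k+1}^2\le1/2$ and $d_{k+1}^2\le2\rho_{k+1}^2$. Condition (a) holds with $\Theta=2C_1T\le n/C_1$, and Lemma 6 gives $t_0=O(\log T)$.

If $n\rho_k^2<2C_1^2T$ and $T\le n/(5C_1^4)$, then $\rho_k^2\le1/2$ and $nd_k^2\le4C_1^2T$. Condition (b) holds with $\Theta=5C_1^3T\le n/C_1$, and Lemma 6 gives $t_0=O(T\log T)$.

In the remaining case $n<5C_1^4T$, and Theorem 1 gives $t_0=O(n\log n)=O(T\log T)$. ∎

**Corollary 1.** Let $X$ be fixed with rank $p$, let $n\ge2p$, and let $Y$ follow the Gaussian regression model with any nonsingular $\Sigma$ and any coefficient matrix of rank at most $k$. For every $y>0$, with probability at least $1-2e^{-y}$, the bound of Theorem 2 holds with $t_0=\lceil C(p+y)\log(p+y)\rceil$.

*Proof.* The coefficient matrix annihilates a subspace of dimension $p-k$. The image of that subspace under $Y$ is the span of an $n\times(p-k)$ standard Gaussian matrix $Z$. By the minimax characterization of eigenvalues, $\rho_{k+1}\le\|P_XZ\|/\sigma_{\min}(Z)$, where $P_X$ projects onto the columns of $X$. With probability at least $1-2e^{-y}$, the numerator is at most $2\sqrt p+\sqrt{2y}$ and the denominator is at least $\sqrt n-\sqrt p-\sqrt{2y}$. For $y\le n/100$, this gives $T\le C(p+y)$. For larger $y$, use $T\le p+n$. ∎

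*Remark 1.* In an error-correction model, lagged differences and unrestricted deterministic terms with flat priors can be integrated out. This replaces $X$ and $Y$ in (1) by residuals and lowers $n$ by the number of such regressors. Theorems 1 and 2 are conditional on the data, so they apply unchanged. For fixed $p$ and an I(1) system of cointegration rank at most $k$, $n\rho_{k+1}^2$ is bounded in probability (Johansen 1991). The mixing time is then bounded in probability as the series grows.

*Remark 2.* Suppose that there are $q\ne p$ responses, with $q\ge k$, $n\ge2p$, and $(X,Y)$ of full column rank. Normalize by $\beta^\top X^\top X\beta=I$, take $\beta$ uniform and $z$ flat, and use the prior $|\Sigma|^{-(q+1)/2}$. Integrating as in (4) again gives the posterior (3), with $\rho_i=0$ for $i>q$. The kernel $K^2$ samples this posterior within the bounds of Theorems 1 and 2, although it need not be the PX-DA algorithm of the rectangular model.

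## 6. DISCUSSION

In this model, expansion changes what convergence depends on. The DA algorithm can be exponentially slow on data that fit the assumed rank exactly. The PX-DA algorithm has relaxation time at most $n+p$ on every full-rank dataset, and its mixing time is controlled by the dimension and by a statistic that is routinely computed before sampling begins. The constants in Theorem 1 are explicit, so a run length can be certified in advance. Once the cross-product matrices have been formed, an iteration costs $O(p^3)$ operations.

Our argument starts from the observation of Liu and Wu (1999) that the Haar prior reduces the missing data to an orbit. The additional structure here is that a second group, the nonsingular $p\times p$ matrices, acts on the space of orbits, and the sampler is a random walk driven by that group. This structure takes the place of convexity. Since the walk does not depend on $k$, a single sequence of matrices generates nested draws from the posteriors of all ranks.

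Several questions remain. Proposition 2(b) shows that the term $n\rho_{k+1}^2$ cannot be removed from Theorem 2, but we have not shown that the term $p$ or the factor $\log T$ is needed, and we have not optimized the constant. The proofs use the flat prior and the removal of $\Sigma$ from both steps. They do not cover general informative priors, or samplers that condition on $\Sigma$.
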